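# Streaming Algorithms for Clustering with Arbitrary Distances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a stream can be clustered in one pass and small space under any distance function, if the number of centers may grow by a polylogarithmic factor. For k–Median with $n$ points, a known set of $N$ candidate centers and arbitrary nonnegative distances, we give a one-pass algorithm that uses $k\cdot\mathrm{polylog}$ space. It returns $O(k\log n\log N/\epsilon)$ centers whose cost is at most $1+\epsilon$ times that of the best $k$ centers.

Both logarithms are necessary, whatever the approximation ratio and running time. For $N=n$, the number of centers needed by a $p$-pass algorithm with $k\,\mathrm{polylog}\,n$ space is $k(\log n+\log^2 n/p)$, up to a factor $O((\log\log n)^2)$. For constant $k$ and $S$ bits of space it is exactly $\Theta(L+L^2/p)$, where $L=\log n/\log S$.

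If the centers must be found in the stream, as in the asymmetric k–Median problem of Charikar, O'Callaghan and Panigrahy, we show that $\Theta(\log n/\log\log n)$ passes are necessary and sufficient. The one-pass algorithm extends to outliers, to all symmetric norms at once, and to projective clustering.

**Categories and Subject Descriptors:** F.2.2 [**Theory of Computation**]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Non-metric k-median, data streams, communication complexity

## 1. INTRODUCTION

A streaming algorithm reads its input in order, once or a few times, and can remember only a small part of it. The k–Median problem asks for $k$ centers that minimize the total distance from the points to their nearest centers. For metric distances, this problem is well understood on streams. Following Guha *et al.* [15], Charikar, O'Callaghan and Panigrahy [10] gave a one-pass constant factor approximation that stores $O(k\log^2 n)$ points. Its main step is to maintain a cheap solution with $O(k\log n)$ centers. Later work reduced the space [8, 11] and allowed a relaxed triangle inequality [7].

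All of these algorithms can forget a point because a nearby point stands in for it. Many objectives offer no such substitute. The centers may be lines, subspaces or regression models, the distance may be a divergence, or the costs may come from an arbitrary table. Already for two planes in three dimensions, small coresets need not exist [13, 17].

Charikar *et al.* also considered distances that are not metrics. When nonzero distances lie within a ratio $\Delta$, their algorithm opens $O(k(\log\Delta+\log n)/\epsilon)$ centers, but it makes $O(\log\Delta+\log n)$ passes. They suggested that clustering in small space depends on the objective having succinct lower bound certificates, which had been found one objective at a time. This leaves a basic question: *Which distance functions allow a good clustering with few centers to be found in one pass and small space, and how many centers and passes does an arbitrary distance function require?*

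**Our Results:** Every distance function allows it, provided the set of $N$ candidate centers is known in advance. This set may be implicit, for example all subspaces with a description of a given length. In $p$ passes we reach cost $(1+\epsilon)\mathrm{OPT}$ with
$$O\Big(\frac{k\log n}{\epsilon}\Big(1+\frac{\log N}{p}\Big)\Big)$$
centers, in space linear in $k$ and polylogarithmic in $n$, $N$ and $\Delta$ (Theorem 1). The algorithm keeps a probability distribution on the candidates, encoded by a short list of stream points. A new point joins the list with probability proportional to the smallest radius around it that contains $\Theta(\epsilon/k)$ of the distribution. The list thus describes a fractional solution, and it is unlikely to grow long unless the optimum is large. A second algorithm trades space for centers (Theorem 2). With $N=n$ and space $n^\gamma$, it needs only $O(k^2/\gamma^2)$ centers in one pass, for small $k$.

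Next we prove lower bounds (Theorem 3). They count bits, and they hold for randomized algorithms with unlimited time and any finite approximation ratio. For $N=n$, $k\le n^{0.99}$ and $p\le\mathrm{polylog}\,n$, the first algorithm is optimal among $k\,\mathrm{polylog}\,n$-space algorithms, up to a factor $O((\log\log n)^2)$. For constant $k$, the second is optimal up to a constant factor. In particular, the final reduction to exactly $k$ centers in [10] cannot be carried out for general distances.

We then turn to the setting of [10], where centers must be stream points. We remove $\Delta$ from the numbers of passes and centers. With $k\,\mathrm{polylog}\,n$ space and centers, the right number of passes is $\Theta(\log n/\log\log n)$ (Theorems 4 and 5). So the obstacle to one pass in that setting is the need to discover the candidates.

Finally, we treat outliers, symmetric norms and projective clustering (Theorems 6 and 7). Our running times grow at least linearly with $N$, so for implicit candidate sets the results concern space only.

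**Related Work:** Offline, Lin and Vitter [19] and Young [25] reach cost $(1+\epsilon)\mathrm{OPT}$ under arbitrary distances with $O_\epsilon(k\log n)$ centers. Feldman and Langberg [13] give offline bicriteria algorithms for general families of functions. Their streaming summaries for projective clustering are exponential in $k$ for lines, and keep a projection of every point for higher-dimensional flats. We know of no earlier one-pass algorithm with $\mathrm{poly}(k,\log(nN\Delta))$ space for arbitrary distances.

The closest algorithms are those of Alon *et al.* for online set cover and non-metric facility location [1, 2], which keep a weight for every facility. We use their multiplicative updates and rounding, with normalized weights as in [16]. When $\mathrm{OPT}=0$ and $p=1$, our first algorithm is essentially online set cover. Recomputing weights from a few stored constraints is known from streaming linear programming [3]. To make updates rare when $\mathrm{OPT}>0$, we adapt the coin flip of Meyerson [21] that is used in [10]. Our second algorithm builds on the halving algorithm [20].

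Alon *et al.* [2] also prove a lower bound with two logarithms, for deterministic online algorithms. It does not apply to streaming algorithms, which may be randomized and may discard centers. Our proof combines round elimination [22], a game related to tree pointer jumping [9, 24], the decomposition into dense sources of [12, 14], and multiparty disjointness [6]. Most work on streaming set cover [4, 9, 18] streams the sets and allows memory for all the elements. Here the elements are streamed and the memory is far smaller.

## 2. K–MEDIAN WITH ARBITRARY DISTANCES ON STREAMS

Let $F$ be a set of $N\ge2$ candidate centers, and let $\mathrm{dist}(f,x)$ take values in $\{0,1,\dots,\Delta\}\cup\{\infty\}$. (Real distances that are zero or at least one can be rounded up to multiples of $\epsilon$ and rescaled.) The algorithm can enumerate $F$, and can evaluate $\mathrm{dist}(f,x)$ for any point $x$ that it holds. The stream $X$ is fixed in advance and has at most $n$ points, where $n\ge2$ is known. A *word* holds a point, a center, or $O(\log(nN\Delta/\epsilon))$ bits. Throughout, $0<\epsilon\le1$.

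Write $\mathrm{dist}(C,x)=\min_{f\in C}\mathrm{dist}(f,x)$. The *cost* of $C$ is $\sum_{x\in X}\mathrm{dist}(C,x)$. Let $C^*$ be a cheapest set of at most $k$ centers, and assume that its cost $\mathrm{OPT}$ is finite.

Our algorithms run in parallel for every *guess* $G$ that is a power of two between $1$ and $4n\Delta$. A run works with the truncated distance
$$\ell(f,x)=\min\{\mathrm{dist}(f,x)/G,\ 1\}.$$
The *right guess* is $G=1$ if $\mathrm{OPT}=0$, and otherwise the one with $2\,\mathrm{OPT}\le G<4\,\mathrm{OPT}$. For the right guess, $\sum_x\ell(C^*,x)\le\mathrm{OPT}/G\le1/2$.

**FACT 1.** *For the right guess, an assignment of points to centers with total truncated distance at most $\mathrm{OPT}/G+\epsilon/4$ has true cost at most $(1+\epsilon)\mathrm{OPT}$.*

PROOF. The total is less than $1$, so no term was truncated. The true cost is therefore at most $\mathrm{OPT}+\epsilon G/4$. This suffices if $\mathrm{OPT}>0$. Otherwise the cost is an integer less than $1$. □

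Let $\delta$ be the allowed failure probability, and set
$$H=k\ln N+\ln\tfrac3\delta,\qquad \tau=\lceil\ln\tfrac{3n}\delta\rceil,\qquad \eta=\frac\epsilon{64},\qquad\theta=\frac\eta k,\qquad b=\Big\lceil\frac H{\eta p}\Big\rceil,\qquad B=pb.$$
We may assume $p\le H$, since further passes do not improve the bounds. Then $H\le\eta B\le2H$.

**REWEIGHT** (stream $X$, guess $G$, number of passes $p$)

1. Let $\mu$ be the uniform distribution on $F$.
2. At the start of each pass, begin a new set $C$ of open centers, consisting of $\lceil\tau/\theta\rceil$ independent samples from $\mu$. Do not reset $\mu$.
3. For each point $x$ of the pass, perform the following *step* $b$ times.
   - (a) Let the *radius* $r$ be the least number with $\mu\{f:\ell(f,x)\le r\}\ge\theta$.
   - (b) With probability $r$, perform an *update*, as follows. Store $(x,r)$. Put $\gamma(f)=\max\{0,1-\ell(f,x)/r\}$ and $z=\sum_f\mu(f)\gamma(f)$. If $z>0$, add to $C$ a further $\tau$ independent samples from the distribution $\mu\gamma/z$. Replace $\mu$ by $\mu\cdot(1+\gamma)/(1+z)$.
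4. After the $b$ steps for $x$, add $\mathrm{dist}(C,x)$ to the *charge* of the pass.

The charge of a pass is always an upper bound on the cost of its final set $C$. In every update, $z\le\mu\{f:\ell(f,x)<r\}<\theta$. The evolution of $\mu$ does not depend on which centers are opened.

### 2.1 Bounding the radii and the number of updates

Fix the right guess, and number the steps of all passes consecutively. Step $t$ has a point $x_t$, a radius $r_t$ and an update indicator $I_t$. Let $\gamma_t=\max\{0,1-\ell(C^*,x_t)/r_t\}$, with $\gamma_t=0$ if $r_t=0$. Define the number of updates and the *excess* by
$$J=\sum_tI_t,\qquad E=\sum_tr_t\gamma_t=\sum_t\max\{0,\ r_t-\ell(C^*,x_t)\}.$$
Every point is used in $B$ steps, so $\sum_tr_t\le E+B/2$.

**LEMMA 1.** $\ (\ln2)\sum_tI_t\gamma_t\le k\ln N+\eta J$.

PROOF. The potential $\sum_{c\in C^*}\ln\mu(c)$ starts at $-k\ln N$ or more, and is never positive. Consider an update at step $t$. Before normalization, no weight decreases, and the weight of the center of $C^*$ nearest to $x_t$ is multiplied by $1+\gamma_t$. The potential therefore changes by at least $\ln(1+\gamma_t)-k\ln(1+\theta)\ge\gamma_t\ln2-\eta$. □

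**LEMMA 2.** *With probability at least $1-2\delta/3$, we have $E\le8\eta B$ and $J\le2B$.*

PROOF. The numbers $r_t$ and $\gamma_t$ are determined by the earlier steps. Conditioned on those steps,
$$\mathbf E\,e^{-I_t\gamma_t}=1-r_t(1-e^{-\gamma_t})\le e^{-r_t\gamma_t/2},\qquad \mathbf E\,e^{I_t}\le e^{2r_t}.$$
Hence $\exp(E/2-\sum_tI_t\gamma_t)$ and $\exp(J-2\sum_tr_t)$ have expectation at most $1$. Let $\Lambda=\ln(3/\delta)$. By Markov's inequality, with probability at least $1-2\delta/3$,
$$\sum_tI_t\gamma_t\ge E/2-\Lambda\qquad\text{and}\qquad J\le2E+B+\Lambda .$$
Substituting both in Lemma 1 gives
$$\Big(\frac{\ln2}2-2\eta\Big)E\le k\ln N+(\ln2+\eta)\Lambda+\eta B\le H+\eta B\le2\eta B.$$
The coefficient on the left exceeds $1/4$, so $E\le8\eta B$. Since $\Lambda\le\eta B$, we also get $J\le(1+17\eta)B\le2B$. □

**COROLLARY 1.** *When the bounds of Lemma 2 hold, some pass makes at most $4b$ updates and satisfies $\sum_x\hat r(x)\le\mathrm{OPT}/G+\epsilon/4$. Here $\hat r(x)$ is the smallest radius of $x$ in that pass.*

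PROOF. Let $E_i$ and $J_i$ be the contributions of pass $i$. Some pass has $E_i/(8\eta B)+J_i/(2B)\le2/p$, and hence $E_i\le16\eta b$ and $J_i\le4b$. Bounding $\hat r(x)$ by the average of the $b$ radii of $x$ gives $\sum_x\hat r(x)\le\sum_x\ell(C^*,x)+E_i/b$. Finally, $16\eta=\epsilon/4$. □

### 2.2 The final centers

**LEMMA 3.** *Condition on all the indicators $I_t$, and fix a pass. With probability at least $1-\delta/3$, every point $x$ has an open center within truncated distance $\hat r(x)$ when it is charged.*

PROOF. Fix $x$, and let $A=\{f:\ell(f,x)\le\hat r(x)\}$. At the step where $\hat r(x)$ is attained, $\mu(A)\ge\theta$. Let $\mu_0$ be the distribution at the start of the pass. For each update $u$ of the pass before that step, let $\nu_u$ be the measure $\mu\gamma$ of that update. Its total mass is less than $\theta$.

Update $u$ raises $\mu(A)$ by at most $\nu_u(A)$, so $\mu_0(A)+\sum_u\nu_u(A)\ge\theta$. The samples are independent, so all of them miss $A$ with probability at most
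$$\exp\Big(-\frac\tau\theta\Big(\mu_0(A)+\sum_u\nu_u(A)\Big)\Big)\le e^{-\tau}\le\frac\delta{3n}.$$
Take a union bound over $x$. □

The full algorithm runs **REWEIGHT** for every guess. It stops a run that exceeds $2B$ updates. When a pass exceeds $4b$ updates, it discards that pass's centers and opens no more until the next pass. It returns the surviving set with the least charge. By Corollary 1, Lemma 3 and Fact 1, that charge is at most $(1+\epsilon)\mathrm{OPT}$ with probability at least $1-\delta$.

The distribution $\mu$ is never written down. The value $\mu(f)$ is proportional to the integer
$$\prod_{(x,r)\text{ stored}}\big(Gr+\max\{0,\ Gr-G\ell(f,x)\}\big),$$
which fits in $O(B)$ words. Radii and samples can therefore be computed exactly by enumerating $F$. A run holds its list, its current centers and its best set so far, and each set has at most $\lceil\tau/\theta\rceil+4b\tau$ members. We have proved the following.

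**THEOREM 1.** *Let $H=k\ln N+\ln(3/\delta)$ and $\tau=\lceil\ln(3n/\delta)\rceil$. For every distance function and every $p\ge1$, there is a $p$-pass algorithm that returns $O(\tau(k+H/p)/\epsilon)$ centers. With probability at least $1-\delta$, their cost is at most $(1+\epsilon)\mathrm{OPT}$. The algorithm uses $O(\tau H\log(n\Delta)/\epsilon)$ words, and its time per point is polynomial in this quantity and $N$.*

## 3. FEWER CENTERS WITH MORE SPACE

We now divide both logarithms by the logarithm of the space, at the price of a factor $k$. Let $s$ be an integer with $2kp\log(nN\Delta)/\epsilon\le s\le n$. Let $\Gamma=O(s)$ be the number of pairs consisting of a guess and a pass. Set
$$J=\lceil s^2k\ln N\rceil+1,\qquad R=200pJ,\qquad t=\lceil\log_s(20n\Gamma)\rceil,\qquad K=\lceil200R\epsilon^{-2}\ln(40\Gamma N^k)\rceil .$$
A run stores constraints of the form $\ell(h,x)\le\xi$ on tuples $h\in F^k$. Let $\mathcal V$ be the set of tuples that satisfy all stored constraints. Constraints are kept from pass to pass, and the run stops if $\mathcal V$ becomes empty.

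**ELIMINATE** (stream $X$, guess $G$, number of passes $p$)

1. For each point $x$ of each pass, perform one step.
   - (a) Let $r(x)$ be the largest $\rho$ such that at least an $s^{-2}$ fraction of $\mathcal V$ has $\ell(h,x)\ge\rho$.
   - (b) With probability $\pi(x)=\min\{1,Kr(x)\}$, add $(x,r(x))$ to the sample $Q$ of this pass.
   - (c) Draw $\xi$ uniformly from the multiples of $1/G$ in $[0,10p)$. If $\xi<r(x)$, store the constraint $\ell(h,x)\le\xi$.
2. An *epoch* is a maximal sequence of steps of one pass that begin with the same value of $\lfloor\log_s|\mathcal V|\rfloor$. When an epoch ends, draw $t$ independent uniform tuples from the set $\mathcal V$ with which its last step began. Open their centers for this pass.
3. At the end of the pass, also open the centers of a tuple $\hat h\in F^k$ that minimizes
$$\hat\psi(h)=\sum_{x\in Q}\min\{r(x),\ell(h,x)\}/\pi(x).$$
If $\hat\psi(\hat h)+\epsilon/8<1$, report the value $G(\hat\psi(\hat h)+\epsilon/8)$.

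A pass is *abandoned* if it has $\sum_xr(x)>R$, or $|Q|>20KR$, or more than $1+(k/p)\log_sN$ epochs. An abandoned pass drops its sample and centers, but continues to store constraints. The algorithm returns the centers of the pass with the least reported value, over all guesses.

Let $\psi(h)=\sum_{x\in X}\min\{r(x),\ell(h,x)\}$.

**LEMMA 4.** *With probability at least $9/10$, the following hold for every guess and every completed pass that is not abandoned. Each point $x$ has an open center within truncated distance $r(x)$, and $|\hat\psi(h)-\psi(h)|\le\epsilon/8$ for all $h$.*

PROOF. Condition on all the numbers $\xi$. This fixes the radii and the epochs. When $x$ is read, less than an $s^{-2}$ fraction of $\mathcal V$ has $\ell(h,x)>r(x)$. Within an epoch, $\mathcal V$ shrinks by a factor less than $s$. So each of the $t$ tuples drawn for the epoch of $x$ fails for $x$ with probability at most $1/s$. The first claim thus fails with probability at most $n\Gamma s^{-t}\le1/20$.

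Now take a pass with $\sum_xr(x)\le R$. The estimate $\hat\psi(h)$ is unbiased. Its random terms are independent, lie in $[0,1/K]$, and have total variance at most $R/K$. By Bernstein's inequality, the error exceeds $\epsilon/8$ with probability at most $2\exp(-K\epsilon^2/(200R))\le1/(20\Gamma N^k)$. A union bound completes the proof. □

**LEMMA 5.** *For the right guess, with probability at least $17/20$, some pass is completed and not abandoned.*

PROOF. View $C^*$ as a tuple. A step removes it with probability at most $\ell(C^*,x)/(10p)$, so it survives all passes with probability at least $19/20$.

Each stored constraint removes at least an $s^{-2}$ fraction of $\mathcal V$, so at most $J$ are stored. A step stores one with probability $r(x)/(10p)$. The sum of all radii therefore has expectation at most $10pJ$, and is at most $R$ with probability at least $19/20$.

There are at most $p+k\log_sN$ epochs in all, so some pass has at most $1+(k/p)\log_sN$. The first such pass is determined by the numbers $\xi$. If its radii sum to at most $R$, its sample exceeds $20KR$ with probability at most $1/20$. □

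**THEOREM 2.** *For $2kp\log(nN\Delta)/\epsilon\le s\le n$, there is a $p$-pass algorithm that uses $s^{O(1)}$ words and returns*
$$O\Big(k\,\frac{\log n}{\log s}\Big(1+\frac{k\log N}{p\log s}\Big)\Big)$$
*centers. With probability at least $3/4$, their cost is at most $(1+\epsilon)\mathrm{OPT}$.*

PROOF. Assume the events of Lemmas 4 and 5. The centers of a reporting pass have truncated cost at most $\psi(\hat h)\le\hat\psi(\hat h)+\epsilon/8<1$. So every reported value bounds a true cost. The pass of Lemma 5 has
$$\hat\psi(\hat h)+\epsilon/8\le\psi(C^*)+\epsilon/4\le\mathrm{OPT}/G+\epsilon/4,$$
and we conclude as in Fact 1. A pass that is not abandoned opens at most $k+kt(1+(k/p)\log_sN)$ centers. The parameters $J$, $R$ and $K$ are $s^{O(1)}$, and every operation on $\mathcal V$ can be done by enumerating $F^k$. □

## 4. LOWER BOUNDS ON THE NUMBER OF CENTERS

In lower bounds, space is counted in bits, and the output is a function of the final memory state and the random bits. The algorithm knows the entire distance function. We use two communication games, one for each logarithm.

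### 4.1 Finding a common leaf

There are $T$ players. Let $D=pT$, and call a string in $[M]^{D+1}$ a *leaf*. Player $j$ *owns* the positions $i\le D$ with $i\equiv j\pmod T$. Nobody owns position $D+1$.

**DEFINITION 1.** *The distribution $\mathcal G_i$ produces a string $c$ and sets of strings $Y_1,\dots,Y_T$, on positions $i,\dots,D+1$.*

- *In $\mathcal G_{D+1}$, the symbol $c$ is uniform in $[M]$ and every $Y_j$ equals $\{c\}$.*
- *For $i\le D$, let $j$ own position $i$. Independently draw a uniform $\beta\in[M]$ and, for each $a\in[M]$, a subinstance $(c^a,Y_1^a,\dots,Y_T^a)$ from $\mathcal G_{i+1}$. Writing concatenation as juxtaposition, put*
$$c=\beta c^\beta,\qquad Y_j=\bigcup_aaY_j^a,\qquad Y_{j'}=\beta Y_{j'}^\beta\quad(j'\ne j).$$

The next fact follows by induction on $i$.

**FACT 2.** *Under $\mathcal G_1$, the set $Y_j$ has $M^p$ leaves and contains $c$. Each of its other leaves first differs from $c$ at a position owned by $j$.*

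The *leaf game* consists of $k$ independent copies $(c_g,Y_{g,1},\dots,Y_{g,T})$ of $\mathcal G_1$. Player $j$ sees the sets $Y_{g,j}$. For $i=1,\dots,D$, the owner of position $i$ writes a message on a blackboard. A referee who sees only the blackboard then lists pairs $(g,u)$. Let $Z$ be the number of copies $g$ for which $(g,c_g)$ is listed.

**LEMMA 6.** *Let $w\ge100$ be an integer, with $D\le w$ and $M\ge w^5$. If each message has $S=kw$ bits and the list has at most $kw$ pairs, then $\mathbf EZ\le k/10$.*

PROOF. Let $V_i\ge1$ be the maximum of $\mathbf E2^Z$ over protocols for at most $k$ copies of $\mathcal G_i$ in which messages $i,\dots,D$ are sent, with the same bounds on messages and list. By averaging, randomness does not help. With no messages the list is fixed. If it has $m_g$ pairs for copy $g$, then $\mathbf E2^Z\le\prod_g(1+m_g/M)$. Hence $V_{D+1}\le e^{kw/M}$.

Now fix a deterministic protocol for $\mathcal G_i$, and let $\kappa=w^{-2}$. The first speaker's input is an array $Y$ of independent entries. Entry $(g,a)$ is that player's set in subinstance $a$ of copy $g$. The array is independent of the symbols $\beta_g$.

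*Splitting the first message.* Let $A$ be the set of arrays that produce a given message. If $\Pr[A]\ge2^{-3S}$, choose a largest set of entries $I$ that has values $y_I$ with
$$\Pr[Y_I=y_I\mid A]\ge2^{\kappa|I|}\Pr[Y_I=y_I]>0.$$
The empty set qualifies. The left side is at most $\Pr[Y_I=y_I]/\Pr[A]$, so $|I|\le3S/\kappa$. Call $A'=A\cap\{Y_I=y_I\}$ a *piece*. By maximality, for every $I'$ disjoint from $I$ and all values $y_{I'}$,
$$\Pr[Y_{I'}=y_{I'}\mid A']\le2^{\kappa|I'|}\Pr[Y_{I'}=y_{I'}].\tag{1}$$
Remove $A'$ from $A$, and repeat until $\Pr[A]<2^{-3S}$. Over all messages, the arrays left over have probability at most $2^{-2S}$. They contribute at most $2^{k-2S}\le2^{-S}$ to $\mathbf E2^Z$.

*Exposed copies.* Condition on a piece $A'$. Call copy $g$ *exposed* if $(g,\beta_g)\in I$, and let $h$ be the number of exposed copies. The $\beta_g$ are still independent and uniform, so $\mathbf E2^h\le e^{|I|/M}$.

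Now condition on the $\beta_g$ as well. Let $\mathcal W$ be the tuple of subinstances $(g,\beta_g)$ of the unexposed copies. The event $A'$ depends only on $Y$. Given $Y$, the remaining parts of the subinstances are independent, and the law of each depends only on its own entry of $Y$. So by (1), the law of $\mathcal W$ is pointwise at most $2^{\kappa k}$ times the law of independent copies of $\mathcal G_{i+1}$.

*Removing the first message.* Players who are given $\mathcal W$ can simulate the rest of the protocol, as follows.

- They publicly sample the subinstances $(g,\beta_g)$ of the exposed copies, conditioned on the known entries $y_I$.
- The first speaker privately samples the rest of $Y$, conditioned on $A'$ and on the entries received from $\mathcal W$. If this event is empty, the speaker chooses arbitrarily.
- The other players prefix their sets with the symbols $\beta_g$.
- Message $i$ is determined by $A'$, so they send only messages $i+1,\dots,D$. The referee keeps the pairs of unexposed copies and deletes the first symbol of each leaf.

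When $\mathcal W$ has its conditional law, this reproduces the conditional law of the execution. If $Z'$ counts the successes among unexposed copies, the conditional expectation of $2^{Z'}$ is therefore at most $2^{\kappa k}V_{i+1}$. Since $Z\le h+Z'$,
$$V_i\le e^{3S/(\kappa M)}\,2^{\kappa k}\,V_{i+1}+2^{-S}\le e^{5k/w^2}\,V_{i+1}.$$
Thus $\ln V_1\le6k/w$. By Jensen's inequality, $\mathbf EZ\le\log_2V_1\le k/10$. □

### 4.2 Finding a common element

We use the following result of Bar-Yossef *et al.* [6]. Suppose $q$ players hold subsets of a universe of size $v$. The sets are promised either to be pairwise disjoint, or to share one element and be otherwise pairwise disjoint. A randomized blackboard protocol that distinguishes these cases with error at most $1/10$ needs $\Omega(v/q^2)$ bits. Public coins save only $O(\log(qv))$ bits, by Newman's argument [23].

Let $m=\lfloor M/(q+1)\rfloor-20$. The distribution $\mathcal H$ first picks $e$ uniformly from $\{1,\dots,20\}$. It then picks sets $A_1,\dots,A_q\subseteq[M]$ of size $m+20$ uniformly, subject to two conditions. Exactly $e$ elements, called *common*, lie in all the sets. Every other element lies in at most one.

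The *element game* consists of $k$ independent copies of $\mathcal H$. Player $i$ sees the sets $A_{g,i}$. The players use a blackboard, and the referee lists pairs $(g,y)$. Let $Z$ be the number of copies for which a common element is listed.

**LEMMA 7.** *Let $w$ be sufficiently large, $2\le q\le w$ and $M=w^7$. If at most $kw^3$ bits are written and at most $kw$ pairs are listed, then $\mathbf EZ\le k/10$.*

PROOF. Suppose not. We solve disjointness on the universe $[k]\times[m]$. Using public coins, the players shift the first coordinate cyclically by a uniform amount. They then treat each group $g$ independently:

- They add to all $q$ sets the same new elements, whose number is uniform in $\{1,\dots,20\}$.
- Each player pads their own set to size $m+20$ from a private pool of $m+20$ elements.
- They map these at most $(q+1)(m+20)$ elements into $[M]$ by a public uniform injection.

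They run the protocol on the result, cutting it off at the stated bounds.

Suppose the original sets intersect. The intersection lands in a uniform group $g_0$. Given $g_0$, the copies are independent with law $\mathcal H$, except that $e$ is uniform in $\{2,\dots,21\}$ for copy $g_0$. This changes the input law by $1/20$ in total variation. So a common element of copy $g_0$ is listed with probability at least $1/10-1/20$. Given $g_0$ and the final sets, the image of the original intersection is uniform among the at most 21 common elements of that copy. It is therefore listed with probability at least $1/420$.

The players test every listed original element, using $q$ bits for each. They never find an intersection in disjoint sets. A constant number of repetitions thus solves disjointness with error $1/20$, using $O(kw^3)$ bits. The lower bound is $\Omega(km/q^2)=\Omega(kw^4)$, a contradiction. □

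### 4.3 Multiplying the two bounds

**THEOREM 3.** *There is a constant $c_0$ with the following property. Let $k,p,s,n,N$ be positive integers such that*
$$L_n=\frac{\log(n/k)}{\log(2sp\log(nN))}\qquad\text{and}\qquad L_N=\frac{\log(N/k)}{\log(2sp\log(nN))}$$
*are at least $c_0$. Then there is a $\{0,1\}$-valued distance function, with at most $N$ candidates and with points of $O(\log(nN))$ bits, for which the following holds.*

*Suppose a $p$-pass algorithm uses $ks$ bits. Suppose also that on every stream of at most $n$ points with $\mathrm{OPT}=0$, it returns a set of cost zero with probability at least $2/3$. Then it sometimes returns $\Omega(kL_n)$ centers. If $p\le L_n/c_0$, it sometimes returns $\Omega(kL_n(1+L_N/p))$ centers.*

PROOF. Let $w=\lceil w_0sp\log^2(nN)\rceil$ for a large constant $w_0$, and let $M=w^7$. Put
$$q=\lfloor\tfrac13\log_M(n/k)\rfloor=\Theta(L_n),\qquad a=\lfloor\tfrac13\log_M(N/k)\rfloor=\Theta(L_N).$$
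For large $c_0$ we have $q,a\ge2$ and $q\ge L_n/c_0$. Assume first that $p\le\min\{q,a\}$, and let $T=\lfloor a/p\rfloor$.

*The instance.* A center is a triple $(g,f,y)$, where $g\in[k]$, $f$ is a leaf and $y\in[M]$. A point is a tuple $(g,j,u,W)$, where $j\in[T]$, $u$ is a leaf, and $W\subseteq[M]$ has fewer than $q$ elements. Their distance is zero if all of the following hold, and is one otherwise:

- they have the same $g$;
- either $f=u$, or $f$ and $u$ first differ at a position owned by $j$;
- $y\notin W$.

Draw the inputs of the two games independently. The stream has one block for each $(j,i)\in[T]\times[q]$, in lexicographic order. Block $(j,i)$ contains all points $(g,j,u,W)$ with $u\in Y_{g,j}$ and $W\cap A_{g,i}=\emptyset$.

There are $kM^{pT+2}\le N$ centers and at most $kTqM^{p+q}\le n$ stream points. Let $y_g$ be a common element of copy $g$. By Fact 2, the $k$ centers $(g,c_g,y_g)$ have cost zero.

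*What the algorithm can find.* Suppose the algorithm always returns at most $kqT/2\le kw$ centers. Let $Z_1$ count the groups $g$ with a returned center $(g,c_g,\cdot)$. Let $Z_2$ count those with a returned center $(g,\cdot,y)$ in which $y$ is common.

The players of either game can sample the other game publicly. They can then run the algorithm, writing its memory on the blackboard whenever the stream passes to another player, and at the end. This takes $pT\le w$ messages in the leaf game, and at most $pTq\cdot ks\le kw^3$ bits in the element game. By Lemmas 6 and 7, $\mathbf E(Z_1+Z_2)\le k/5$. So $Z_1+Z_2\ge k/2$ with probability at most $2/5$. In some execution, therefore, the output has cost zero and more than $k/2$ groups are counted by neither $Z_1$ nor $Z_2$.

*Counting centers.* Fix such a group $g$. Let $C_j$ consist of its returned centers whose leaf first differs from $c_g$ at a position owned by $j$. The sets $C_1,\dots,C_T$ are disjoint.

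Suppose $|C_j|<q$, and let $W$ be the set of last coordinates of its members. No element of $W$ is common, so each lies in at most one set $A_{g,i}$. Some $A_{g,i}$ is then disjoint from $W$, and the point $(g,j,c_g,W)$ is in the stream. Among the returned centers, only members of $C_j$ satisfy the first two conditions for this point, and all of them violate the third. This contradicts zero cost.

Each such group thus has at least $qT$ centers. The total exceeds $kqT/2$, a contradiction.

If $p>\min\{q,a\}$, omit the leaves, the second condition and the leaf game, and take $T=1$. The same argument shows that more than $kq/2$ centers are needed. When $a<p\le q$ we have $1+L_N/p=O(1)$, so both claims follow. □

For $N=n$, the bound $\Omega(kL_n(1+L_n/p))$ holds for all $p$, since the second term is absorbed when $p>L_n/c_0$. If all remaining distances between distinct objects are set to one, the instance satisfies the directed triangle inequality.

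**COROLLARY 2.** *Fix $k$ and $\epsilon$. Consider distance functions with $N\le n$, $\Delta\le\mathrm{poly}(n)$ and points of $O(\log n)$ bits. For a sufficiently large constant $c$, let $\log^cn\le S\le n^{1/c}$, $p\le S$ and $L=\log n/\log S$. The worst-case number of centers needed to reach cost $(1+\epsilon)\mathrm{OPT}$ with probability $2/3$, in $p$ passes and $S$ bits, is $\Theta(L+L^2/p)$.*

PROOF. Apply Theorem 3 with $s=S$. Apply Theorem 2 with $s$ a small fixed power of $S$ and with $\min\{p,\lceil\log n\rceil\}$ passes. □

## 5. ASYMMETRIC K–MEDIAN WITH CENTERS FROM THE STREAM

In this section, as in [10], both the algorithm and the optimum must use stream points as centers. The algorithm combines repeated sampling, as in [10, 18], with threshold selection, as in [5]. It needs no triangle inequality. Let $0<\eta\le\epsilon/16$, put $\ell(\emptyset,x)=1$, and write $V(C)=\sum_x\ell(C,x)$.

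**SAMPLE-SELECT** (stream $X$, guess $G$, parameter $\eta$)

1. Set $C=\emptyset$. Repeat Steps 2 and 3 for $t=\lceil\log n/\log(1/(2\eta))\rceil+1$ rounds, stopping early if $V(C)=0$.
2. (First pass) By reservoir sampling, draw $\Theta(k\eta^{-3}\log n)$ independent points, with probabilities proportional to $\ell(C,x)$. Let $\hat\phi(A)$ be the sample average of $1-\ell(C\cup A,x)/\ell(C,x)$.
3. (Second pass) Start with $A=\emptyset$, and add to $A$ each arriving point that increases $\hat\phi(A)$ by at least $\eta/k$. At the end of the pass, add $A$ to $C$.

One further pass evaluates the true cost for each guess, and the best set is returned.

**THEOREM 4.** *The algorithm makes $2t+1=O(1+\log n/\log(1/\eta))$ passes, uses $O(k\eta^{-3}\log n\log(n\Delta))$ words, and returns at most $tk/\eta$ stream points. With probability at least $1-1/n$, their cost is at most $(1+\epsilon)\mathrm{OPT}$.*

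PROOF. Since $\hat\phi\le1$, a round adds at most $k/\eta$ centers. The function $\hat\phi$ is monotone and submodular. At the end of a round, every stream point therefore has marginal value less than $\eta/k$, so $\hat\phi(A)\ge\hat\phi(C^*)-\eta$.

For a fixed set $A'$, the expectation of $\hat\phi(A')$ is $1-V(C\cup A')/V(C)$. Apply Hoeffding's inequality to the at most $(n+1)^{k/\eta}$ sets of at most $k/\eta$ stream points. With probability at least $1-n^{-3}$, all these estimates are accurate to within $\eta/2$. In that case
$$V(C\cup A)\le V(C^*)+2\eta V(C).$$
For the right guess $V(C^*)\le1/2$. After $t$ rounds,
$$V(C)\le\frac{V(C^*)}{1-2\eta}+(2\eta)^tn\le V(C^*)+4\eta.$$
Now apply Fact 1. □

With $\eta=\epsilon/16$, this gives $O(\log n)$ passes and $O(k\log n/\epsilon)$ centers. With $\eta=\epsilon/(16\log n)$, it gives $O(\log n/\log\log n)$ passes. The latter number is optimal.

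**THEOREM 5.** *Let $\alpha$ and $s$ be positive integers, and let $w=\max\{s,2p,100\}$. If $n\ge4\alpha kw^{10p}$, there is a $\{0,1\}$-valued distance function satisfying the directed triangle inequality for which the following task is impossible. In $p$ passes and $ks$ bits, on every stream of at most $n$ points, return at most $ks$ stream points whose cost is at most $\alpha\,\mathrm{OPT}$ with probability $2/3$.*

*In particular, if $s\le\mathrm{polylog}\,n$ and $\alpha k\le n^{0.99}$, then $\Omega(\log n/\log\log n)$ passes are necessary.*

PROOF. Use the leaf game with $T=2$ and $M=w^5$. Player 1 supplies a *source* $(g,1,u)$ for each $u\in Y_{g,1}$. Player 2 then supplies $3\alpha M^p$ copies of a *sink* $(g,2,u)$ for each $u\in Y_{g,2}$. The stream has at most $4\alpha kM^{2p}\le n$ points.

Each point is at distance zero from itself. The distance from $(g,1,u)$ to $(g,2,u')$ is zero if $u=u'$, or if they first differ at a position owned by player 2. All other distances are one. Zero distances between distinct points run only from sources to sinks, so the triangle inequality holds.

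By Fact 2, the sources $(g,1,c_g)$ serve every sink for free. Hence $\mathrm{OPT}\le kM^p$. Also by Fact 2, the only stream points that serve the sink $(g,2,c_g)$ for free are $(g,1,c_g)$ and the sink itself.

Let the players simulate the algorithm, and let the referee list the groups and leaves of its output. The output costs at least $3\alpha M^p(k-Z)$, so success requires $Z\ge2k/3$. By Lemma 6 and Markov's inequality, this has probability at most $3/20$. □

## 6. OUTLIERS AND OTHER OBJECTIVES

We return to a known candidate set, with finite distances. Let $v_z(C)$ be the vector $(\mathrm{dist}(C,x))_{x\in X}$ with its $z$ largest entries replaced by zero. Its $\ell_1$ and $\ell_\infty$ norms are the k–Median and k–Center objectives with $z$ outliers. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**THEOREM 6.** *One pass and $k\cdot\mathrm{poly}(\log(nN\Delta)/\epsilon)$ words suffice to find a set $C$ of at most that many centers with the following property. With probability at least $1-1/n$, simultaneously for every set $C'$ of $k$ centers, every integer $z\ge0$ and every symmetric norm,*
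$$\|v_{\lceil(1+\epsilon)z\rceil}(C)\|\le(1+\epsilon)^2\,\|v_z(C')\| .$$

PROOF. Use the thresholds $0$ and $(1+\epsilon)^i$, for $0\le i\le\lceil\log_{1+\epsilon}\Delta\rceil$. For each threshold $\rho$, apply Theorem 1 to the distance that is one when $\mathrm{dist}(f,x)>\rho$ and zero otherwise. Divide the failure probability among these runs, and let $C$ be the union of their outputs.

Let $n_C(\rho)$ be the number of points farther than $\rho$ from $C$. At every threshold, $n_C(\rho)\le(1+\epsilon)n_{C'}(\rho)$. Since distances are integers, it follows that $n_C((1+\epsilon)\rho)\le(1+\epsilon)n_{C'}(\rho)$ for all real $\rho\ge0$.

The sum of the $j$ largest entries of $v_z(C)$ is
$$\int_0^\infty\min\{j,\ \max\{0,n_C(\rho)-z\}\}\,d\rho.$$
So the claimed inequality holds for each such sum. By Ky Fan's dominance principle, it holds for every symmetric norm. □

In *projective clustering*, the centers are affine subspaces (flats) of dimension at most $j<d$ in $\mathbb R^d$, and distances are Euclidean. Here $\mathrm{OPT}$ ranges over all real flats.

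**THEOREM 7.** *For points in $\{1,\dots,\Delta\}^d$, let $\lambda=d\log(nd\Delta/\epsilon)$. One pass and $k\lambda^{O(1)}/\epsilon$ bits suffice to find at most $k\lambda^{O(1)}/\epsilon$ flats whose cost is at most $(1+\epsilon)\mathrm{OPT}$, with probability at least $1-1/n$.*

PROOF. Let $F$ consist of the affine hulls of at most $j+1$ points with $O(\lambda)$-bit fixed-point coordinates. Then $\log N=\lambda^{O(1)}$. A squared distance from an input point to a member of $F$ is a ratio of Gram determinants. Nonzero distances therefore lie between $2^{-\lambda^{O(1)}}$ and $2^{\lambda^{O(1)}}$. By Theorem 1, after rescaling $\epsilon$, it suffices to serve each optimal cluster by a member of $F$ at no more than $1+\epsilon$ times its cost.

If the cluster lies in a $j$-flat, its affine hull is in $F$. Otherwise it contains $j+2$ affinely independent points. Their difference matrix $A$ has $\det(A^{\mathsf T}A)\ge1$ and norm at most $d\Delta$, so its least singular value is at least $(d\Delta)^{-d}$. If all these points are within $\rho$ of a $j$-flat, then $A$ is within $2\rho\sqrt d$ of a matrix of rank at most $j$. The cluster thus costs at least $(d\Delta)^{-d}/(2\sqrt d)$.

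We may assume that the cluster's flat contains a point $o$ of norm at most $2\sqrt d\,\Delta$, since otherwise a flat through the origin is cheaper. Take the affine basis consisting of $o$ and its translates by an orthonormal basis of the flat's directions. The projection of a cluster point is an affine combination of this basis, with coefficients bounded by $\mathrm{poly}(d\Delta)$. Rounding the basis to multiples of $2^{-b}$ therefore raises the cost by at most $2^{-b}n\,\mathrm{poly}(d\Delta)$. For a suitable $b=O(\lambda)$, this is at most $\epsilon$ times the cluster's cost. □
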